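\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{Kelly Parlays on Independent Events\\ under Leg Caps and Convex Surcharges\\
\large A Shadow-Tax Formula and the Exact Order of Its Worst-Case Error}
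\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If every parlay on independent events is offered at the product of its leg prices, the Kelly book is the outer product of the one-event Kelly strategies. We extend this result to restricted and surcharged menus, for independent finite events priced with an overround. For any surcharge that does not decrease when legs are added, we prove upper and lower bounds on the growth rate that coincide under multiplicative pricing. When the logarithm of the surcharge factor is a convex function of the number of legs, and in particular under a cap of $k$ legs, the menu acts approximately as one common tax on all legs. An explicit eventwise integral then gives the growth rate with error $\OO(\min\{\eta,\eta^2\log(e+1/\eta)\})$, where $\eta$ bounds the edge of every single bet. The constant is absolute, so the error bound does not depend on the number of events, the number of outcomes, the odds, or the cap. This order of error is attained, and the optimal wealth is correspondingly close to the taxed product.

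For a fixed number of events with nondegenerate stakes of order $\eps$, we also show that a cap of $k$ legs costs an explicit amount of order $\eps^{2k+2}$. We compute the shrinkage of each component of the optimal wealth; the case $k=1$ is the known cubic shrinkage of singles.
\end{abstract}

\section{Introduction}
The Kelly problem for one event has a closed-form solution \cite{Kelly,ST}, in which cash serves as a floor that the stakes raise on favorable outcomes \cite{LongSingle}. For independent events with every parlay offered at multiplicative prices, Grant, Johnstone, and Kwon \cite{GJK} showed that a Kelly bettor does as well as if the events were played in sequence. Long \cite{LongParlay} described the optimal book as the outer product of the one-event strategies. He also proved that, for a fixed number of events with edges of order $\eps$, using only singles costs $\OO(\eps^4)$ in growth and shrinks the stakes at cubic order. This explains a numerical observation of Whitrow \cite{Whitrow}.

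The outer product needs tickets of every length at exactly multiplicative prices. Bookmakers limit the number of legs, however, and Moshrefi \cite{Moshrefi} reports markups that grow with ticket length. The quartic estimate is also not uniform in the number of events: with many more than $1/\eps$ even-money bets, singles lose almost all of the available growth. For singles on many events there is an eventwise support theorem \cite{LongUtility}, an analysis of identical bets \cite{MPZ}, and numerical algorithms with computable bounds \cite{Whitrow,TL}. We know of no earlier eventwise formula for the growth rate on the menus between singles and the full book.

Our first aim is to give such a formula. Multiply all leg prices by $e^\lambda$, solve each event in isolation, and let $S(\lambda)$ be the sum of all the resulting stakes. Suppose that the events are independent, each has an overround, and no single bet has edge above $\eta$. We prove that the optimal growth rate with at most $k$ legs per ticket satisfies
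\begin{equation}
  0\le \int_0^\infty \min\{k,S(\lambda)\}\,d\lambda-V_k
  \le \min\bigl\{\eta,\;C\eta^2\log(e+1/\eta)\bigr\},
  \label{eq:intro}
\end{equation}
with $C$ absolute. A formula with the same error holds for every convex surcharge schedule (Theorems~\ref{thm:tax} and~\ref{thm:quad}). The right side is best possible up to a constant factor, for every $\eta>0$ (Corollary~\ref{cor:sharp}). The starting point is Theorem~\ref{thm:index}, which covers all monotone surcharges and contains the outer-product theorem as the case of zero surcharge.

Our second aim is to extend the low-edge expansion of \cite{LongParlay} from singles to every cap. For a fixed number of events and under a nondegeneracy condition, Theorem~\ref{thm:whitrow} gives the leading term of the loss and the shrinkage of every component of the optimal wealth.

Several tools are borrowed. Bounding log wealth by a payoff minus a mutual information is the variational step behind the algorithms of \cite{Blahut,CT}. Our random index plays the part of the capped value in Pandora's box problem \cite{Weitzman,KWW}, and the upper bound in Theorem~\ref{thm:index} has the form of the Meilijson--N\'adas bound \cite{MN}. Our two main books come from survey sampling: under a cap the first is a form of order sampling \cite{Rosen}, and the second uses Sampford's design \cite{Sampford}.

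\section{Single-event Kelly under a tax}
Take one event with finitely many outcomes, probabilities $p_i>0$, and state prices $\pi_i>0$. Every event in this paper is assumed to satisfy
\begin{equation}
  \sum_i\pi_i>1,\qquad \frac{p_i}{\pi_i}\le 1+\eta\quad\text{for all }i,
  \label{eq:standing}
\end{equation}
where $\eta>0$. A \emph{tax} $\lambda\ge0$ replaces $\pi_i$ by $e^\lambda\pi_i$. Define the cash level $c=c(\lambda)\in(0,1]$ by
\begin{equation}
  \sum_i\min\{p_i/c,\;e^\lambda\pi_i\}=1.
  \label{eq:cash}
\end{equation}
The left side is nonincreasing in $c$, exceeds $1$ near $c=0$, is at most $1$ at $c=1$, and decreases strictly where it equals $1$. So the solution exists and is unique. Put
\[
  s_i(\lambda)=(p_i-ce^\lambda\pi_i)_+,\qquad
  S(\lambda)=1-c,\qquad
  F^\lambda(i)=c+\frac{s_i(\lambda)}{e^\lambda\pi_i}
  =\max\Bigl\{c,\frac{p_i}{e^\lambda\pi_i}\Bigr\},
\]
and $G(\lambda)=\E\log F^\lambda(I)$, where $I$ is the realized outcome. These are the classical Kelly stakes, total stake, wealth, and growth at the taxed prices. Outcome $i$ is \emph{active} if $s_i>0$. From \eqref{eq:cash},
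\begin{equation}
  p_i-s_i=\frac{c\,p_i}{F^\lambda(i)},\qquad
  \E\frac1{F^\lambda(I)}=1,\qquad
  \sum_is_i=S,\qquad
  \frac{p_i}{F^\lambda(i)}\le e^\lambda\pi_i,
  \label{eq:kkt}
\end{equation}
with equality in the last relation for active $i$.

\begin{proposition}[Dependence on the tax]
\label{prop:tax}
The function $c$ is continuous, nondecreasing, and $C^1$ outside a finite set, and $c(\lambda)=1$ for $\lambda\ge\log(1+\eta)$. Each $s_i$ is nonincreasing. Moreover,
\begin{equation}
  G(\lambda)=\int_\lambda^\infty S(t)\,dt,
  \qquad\text{and}\qquad
  S\,c\le\eta\,c'\quad\text{outside a finite set}.
  \label{eq:density}
\end{equation}
\end{proposition}

\begin{proof}
The left side of \eqref{eq:cash} is jointly continuous and nondecreasing in $\lambda$, so its unique root is continuous and nondecreasing. The root is $1$ when $e^\lambda\ge1+\eta$. Hence each $s_i$ is nonincreasing, and the active set $A$ changes finitely often.

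On an interval where $A$ is fixed, write $P_A=\sum_{i\in A}p_i$ and $Q_A=e^\lambda\sum_{i\in A}\pi_i$. The overround leaves some outcome inactive, so $c=(1-P_A)/(1-Q_A)$ with $Q_A<1$. Then $c'=cQ_A/(1-Q_A)$, and
\[
  G'=-P_A+(1-P_A)\frac{c'}{c}=-(P_A-cQ_A)=-S.
\]
Since $G$ vanishes for large $\lambda$, the integral formula follows. If $A$ is empty, then $S=c'=0$. Otherwise
\[
  Sc=c\,\frac{P_A-Q_A}{1-Q_A}=\Bigl(\frac{P_A}{Q_A}-1\Bigr)c'\le\eta c'.\qedhere
\]
\end{proof}

One random variable encodes the solutions at all taxes. Let $U$ be uniform on $(0,1)$ and independent of $I$. Define the \emph{index}
\[
  \tau=\inf\{\lambda\ge0:\ s_I(\lambda)/p_I\le U\}.
\]
Then $\PP(I=i,\ \tau>\lambda)=s_i(\lambda)$. In particular, $\tau$ is bounded, it has no atoms in $(0,\infty)$, and $\E(\tau-\lambda)_+=G(\lambda)$. We write $\MI$ for mutual information.

\begin{proposition}[Index identity]
\label{prop:identity}
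For $\lambda\in[0,\infty]$, let $\xi^\lambda=I$ if $\tau>\lambda$, and let $\xi^\lambda$ be an extra symbol $0$ otherwise. Then
\[
  \E\bigl[\1_{\{\tau>\lambda\}}\log(1/\pi_I)\bigr]-\MI(I;\xi^\lambda)
  =\E\bigl[\tau\1_{\{\tau>\lambda\}}\bigr].
\]
\end{proposition}

\begin{proof}
Both sides vanish for $\lambda=\infty$. For finite $\lambda$, \eqref{eq:kkt} gives $\PP(I=i\mid\xi^\lambda=0)=p_i/F^\lambda(i)$. The left side therefore equals
\[
  \sum_is_i\log\frac{p_i}{\pi_i}+\sum_i(p_i-s_i)\log F^\lambda(i).
\]
For active $i$ we have $p_i/\pi_i=e^\lambda F^\lambda(i)$. So this sum is $\lambda S(\lambda)+G(\lambda)$, which is the right side.
\end{proof}

\section{General ticket menus and the index book}
Let there be $m$ independent events satisfying \eqref{eq:standing}, with outcome vector $I=(I_1,\dots,I_m)$. A subscript $j$ marks the objects attached to event $j$, and the pairs $(I_j,U_j)$ are independent. A ticket $\gamma=(\gamma_1,\dots,\gamma_m)$ either names an outcome $\gamma_j$ of event $j$ or omits the event, in which case $\gamma_j=0$. Its set of legs is $T(\gamma)=\{j:\gamma_j\ne0\}$.

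A \emph{monotone surcharge} is a function $h$ from subsets of $\{1,\dots,m\}$ to $[0,\infty]$ that is nondecreasing under inclusion and has $h(\emptyset)=0$. A unit stake on $\gamma$ pays
\[
  X_\gamma(I)=e^{-h(T(\gamma))}\prod_{j\in T(\gamma)}\frac{\1_{\{I_j=\gamma_j\}}}{\pi_{j\gamma_j}}.
\]
The empty ticket is cash, and $h(T)=\infty$ means that tickets on $T$ are not offered. A \emph{book} is a probability vector $x$ on tickets. Its wealth is $W_x=\sum_\gamma x_\gamma X_\gamma$, and
\[
  V(h)=\max_x\E\log W_x.
\]
The \emph{cap} $k\ge1$ is the surcharge equal to $0$ for $|T|\le k$ and to $\infty$ otherwise. Its value is written $V_k$.

Let $J=\{j:\tau_j>0\}$, and let $\widehat T$ maximize $\sum_{j\in T}\tau_j-h(T)$ over $T\subseteq J$. By monotonicity, it also maximizes over all $T$. It is almost surely unique, because the indices are independent and have no positive atoms. Let $\Gamma$ be the random ticket that names $I_j$ for each $j\in\widehat T$. The \emph{index book} $\hat x$ is the law of $\Gamma$. It is a deterministic stake vector, fixed before any outcome is seen.

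\begin{theorem}[Parlay bounds for a monotone surcharge]
\label{thm:index}
For independent events satisfying \eqref{eq:standing}, every monotone surcharge $h$, and all $\lambda_1,\dots,\lambda_m\ge0$,
\begin{equation}
  \E\max_T\Bigl\{\sum_{j\in T}\tau_j-h(T)\Bigr\}
  \le\E\log W_{\hat x}\le V(h)
  \le\sum_jG_j(\lambda_j)+\max_T\Bigl\{\sum_{j\in T}\lambda_j-h(T)\Bigr\}.
  \label{eq:sandwich}
\end{equation}
\end{theorem}

\begin{proof}
Let $b$ be the last maximum and put $Y=e^b\prod_jF_j^{\lambda_j}(I_j)$. For a ticket with leg set $T$, independence and \eqref{eq:kkt} give
\[
  \E\frac{X_\gamma}{Y}
  =e^{-h(T)-b}\prod_{j\in T}\frac{p_{j\gamma_j}}{\pi_{j\gamma_j}F_j^{\lambda_j}(\gamma_j)}\le1.
\]
Thus
\begin{equation}
  \E[W_x/Y]\le1\quad\text{for every book }x,
  \label{eq:dual}
\end{equation}
and Jensen's inequality gives the upper bound $V(h)\le\E\log Y$.

For the lower bound, let $P(\gamma\mid I)$ be the conditional law of $\Gamma$. Then
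\[
  W_{\hat x}(I)\ge\E\Bigl[\frac{\hat x_\Gamma X_\Gamma(I)}{P(\Gamma\mid I)}\Bigm| I\Bigr].
\]
Taking logarithms and applying Jensen's inequality,
\begin{equation}
  \E\log W_{\hat x}\ge
  \sum_j\E\bigl[\1_{\{j\in\widehat T\}}\log(1/\pi_{jI_j})\bigr]-\E h(\widehat T)-\MI(I;\Gamma).
  \label{eq:gibbs}
\end{equation}

Fix $j$ and condition on $\RR_j=(I_\ell,U_\ell)_{\ell\ne j}$. This determines
\[
  M_j^0=\max_{T\subseteq J\setminus\{j\}}\Bigl\{\sum_{\ell\in T}\tau_\ell-h(T)\Bigr\},
  \qquad
  M_j^1=\max_{T\subseteq J\setminus\{j\}}\Bigl\{\sum_{\ell\in T}\tau_\ell-h(T\cup\{j\})\Bigr\},
\]
and the threshold $\Lambda_j=M_j^0-M_j^1\in[0,\infty]$. Almost surely, $j\in\widehat T$ exactly when $\tau_j>\Lambda_j$, so $\Gamma_j=\xi_j^{\Lambda_j}$. The set $\widehat T\setminus\{j\}$ is the maximizer in $M_j^1$ if $j\in\widehat T$, and the maximizer in $M_j^0$ otherwise. Hence \emph{given $\RR_j$, the whole ticket $\Gamma$ is a function of $\Gamma_j$.} By the chain rule and the independence of $I_j$ and $\RR_j$,
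\begin{align*}
  \MI(I;\Gamma)=\sum_j\MI(I_j;\Gamma\mid I_1,\dots,I_{j-1})
  &\le\sum_j\MI(I_j;\Gamma,\RR_j)\\
  &=\sum_j\MI(I_j;\Gamma\mid\RR_j)=\sum_j\MI(I_j;\Gamma_j\mid\RR_j).
\end{align*}
Insert this in \eqref{eq:gibbs}, and apply Proposition~\ref{prop:identity} conditionally on $\RR_j$ with $\lambda=\Lambda_j$. We obtain
\[
  \E\log W_{\hat x}\ge\sum_j\E\bigl[\tau_j\1_{\{j\in\widehat T\}}\bigr]-\E h(\widehat T),
\]
which is the first inequality of \eqref{eq:sandwich}.
\end{proof}

\begin{corollary}[Stakes of the index book]
The index book uses only legs that are active at tax $0$. Under the cap $k$, its stake on a ticket with leg set $T$ is
\[
  \hat x_\gamma=
  \begin{cases}
    \displaystyle\prod_{j\in T}s_{j\gamma_j}(0)\prod_{j\notin T}c_j(0),&|T|<k,\\[3ex]
    \displaystyle\int_0^\infty\Bigl(-\frac{d}{d\lambda}\prod_{j\in T}s_{j\gamma_j}(\lambda)\Bigr)\prod_{j\notin T}c_j(\lambda)\,d\lambda,&|T|=k.
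  \end{cases}
\]
\end{corollary}

\begin{proof}
The first claim follows from $\PP(I_j=i,\ \tau_j>0)=s_{ji}(0)$. Under the cap, $\widehat T=J$ when $|J|<k$, which gives the first formula. Otherwise $\widehat T$ carries the $k$ largest indices. The probability that $\gamma$ wins and $\min_{j\in T}\tau_j>\lambda$ is $\prod_{j\in T}s_{j\gamma_j}(\lambda)$. Conditioning on this minimum gives the second formula.
\end{proof}

\begin{remark}[The full menu]
If $h=0$, then $\widehat T=J$ and $\hat x$ is the outer product. With all $\lambda_j=0$, both ends of \eqref{eq:sandwich} equal $\sum_jG_j(0)$. This recovers \cite[Theorem~3.1]{LongParlay}. For general $h$ we do not claim that the two ends are close.
\end{remark}

\section{A convex surcharge as a shadow tax}
A \emph{convex schedule} is a surcharge of the form
\[
  h(T)=d_1+\dots+d_{|T|},\qquad 0\le d_1\le\dots\le d_m\le\infty.
\]
Leg caps are examples. From now on $S(\lambda)=\sum_jS_j(\lambda)$ is the total isolated stake. Set
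\[
  N_\lambda=\#\{j:\tau_j>\lambda\},\qquad
  K(\lambda)=\#\{t:d_t\le\lambda\},\qquad
  \Phi=\int_0^\infty\min\{K(\lambda),S(\lambda)\}\,d\lambda.
\]
Here $N_\lambda$ is a sum of independent Bernoulli variables with means $S_j(\lambda)$. For a cap $k\le m$ we have $K\equiv k$. The \emph{shadow tax} is
\[
  \lambda_*=\min\{\lambda\ge0:S(\lambda)\le K(\lambda)\}\le\log(1+\eta);
\]
the minimum exists because $K$ is right-continuous. The corresponding \emph{taxed product} is
\begin{equation}
  Y=e^{b}\prod_jF_j^{\lambda_*}(I_j),\qquad
  b=\max_T\{\lambda_*|T|-h(T)\}=\sum_t(\lambda_*-d_t)_+=\int_0^{\lambda_*}K(\lambda)\,d\lambda.
  \label{eq:Y}
\end{equation}
Since $S>K$ before $\lambda_*$ and $S\le K$ afterwards, \eqref{eq:density} gives $\E\log Y=\Phi$.

\begin{theorem}[Shadow-tax formula]
\label{thm:tax}
For independent events satisfying \eqref{eq:standing} and every convex schedule,
\[
  \Phi-\eta\,\PP\bigl(N_0>K(0)\bigr)\le\E\log W_{\hat x}\le V(h)\le\Phi.
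\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:index} with every $\lambda_j=\lambda_*$. Let $\tau_{(1)}\ge\dots\ge\tau_{(m)}$ be the ordered indices. As $\tau_{(t)}-d_t$ is nonincreasing in $t$,
\[
  \max_T\Bigl\{\sum_{j\in T}\tau_j-h(T)\Bigr\}=\sum_t(\tau_{(t)}-d_t)_+
  =\int_0^\infty\min\{K(\lambda),N_\lambda\}\,d\lambda.
\]
Theorem~\ref{thm:index} therefore gives
\begin{equation}
  \E\log W_{\hat x}\ge\int_0^\infty\E\min\{K(\lambda),N_\lambda\}\,d\lambda.
  \label{eq:lower-int}
\end{equation}

Suppress $\lambda$, and let $N^{(j)}$ be the count $N$ without event $j$. Since $\E N=S$,
\begin{align*}
  \min\{K,S\}-\E\min\{K,N\}
  &=\E(N-K)_+-(S-K)_+\\
  &\le\E\bigl[(N-S)\1_{\{N>K\}}\bigr]
  =\sum_jS_jc_j\,\PP(N^{(j)}=K).
\end{align*}
Put $\varphi(\lambda)=\PP(N_\lambda>K(\lambda))$. Outside a finite set, $\varphi'=-\sum_jc_j'\,\PP(N^{(j)}=K)$. By \eqref{eq:density}, the last display is thus at most $-\eta\varphi'$. The function $\varphi$ is nonnegative, and it can only jump downward because $K$ is nondecreasing. Hence $\int_0^\infty(-\varphi')\le\varphi(0)$. Together with \eqref{eq:lower-int}, this proves the lower bound.
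\end{proof}

The gap $\Phi-V(h)$ also controls the optimizer.

\begin{corollary}[Optimal wealth and optimal stakes]
\label{cor:optimizer}
In the setting of Theorem~\ref{thm:tax}, let $x$ be an optimal book. Then
\begin{equation}
  \E\bigl(\sqrt{W_x/Y}-1\bigr)^2\le\Phi-V(h).
  \label{eq:wealth}
\end{equation}
Suppose also that $p_{ji}\ge\beta$ and $\sum_i\pi_{ji}\ge1+\beta$ for all $j,i$ and some $\beta>0$. Let $\bar x_{ji}$ be the total stake on tickets with $\gamma_j=i$. Then, with $C_\beta$ depending only on $\beta$,
\begin{equation}
  \sum_j\Bigl(\sum_i|\bar x_{ji}-s_{ji}(\lambda_*)|\Bigr)^2\le C_\beta\bigl(\Phi-V(h)\bigr).
  \label{eq:stakes}
\end{equation}
\end{corollary}

\begin{proof}
For \eqref{eq:wealth}, apply $(\sqrt r-1)^2\le r-1-\log r$ to $r=W_x/Y$ and use \eqref{eq:dual}.

For \eqref{eq:stakes}, let $\Gamma$ now be drawn, given $I$, with probabilities $x_\gamma X_\gamma(I)/W_x(I)$. The KKT conditions give $\E[X_\gamma/W_x]=1$ whenever $x_\gamma>0$. So $\Gamma$ has law $x$, and $V(h)=\E\log X_\Gamma(I)-\MI(I;\Gamma)$. Independence gives $\MI(I;\Gamma)\ge\sum_j\MI(I_j;\Gamma_j)$, and \eqref{eq:Y} gives $-h(T)\le b-\lambda_*|T|$. Therefore $\Phi-V(h)\ge\sum_jD_j$, where
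\[
  D_j=\E\log F_j^{\lambda_*}(I_j)
  +\E\bigl[\1_{\{\Gamma_j\ne0\}}\log(e^{\lambda_*}\pi_{jI_j})\bigr]+\MI(I_j;\Gamma_j).
\]
Drop the subscript $j$ and work at tax $\lambda_*$. Put $\bar c=1-\sum_i\bar x_i$, $\tilde p_i=p_i/F^{\lambda_*}(i)$, $r_i=e^{\lambda_*}\pi_i/\tilde p_i\ge1$, and $z=p-\bar x-\bar c\,\tilde p$. Expanding $D$ and using Pinsker's inequality,
\[
  D=\sum_i\bar x_i\log r_i+\bar c\,\mathrm{KL}\Bigl(\frac{p-\bar x}{\bar c}\Bigm\|\tilde p\Bigr)
  \ge\sum_i\bar x_i\log r_i+\tfrac12\|z\|_1^2.
\]
(If $\bar c=0$, the divergence term and $z$ both vanish.) By \eqref{eq:kkt}, $\bar x-s=(c-\bar c)\tilde p-z$. Since $\sum_i\tilde p_ir_i\ge1+\beta$, some outcome $i_0$ has $r_{i_0}\ge1+\beta$. It is inactive, so $s_{i_0}=0$ and $\tilde p_{i_0}=p_{i_0}/c\ge\beta$. Hence $|c-\bar c|\le(\bar x_{i_0}+\|z\|_1)/\beta$, and
\[
  \|\bar x-s\|_1\le\frac{\bar x_{i_0}+\|z\|_1}{\beta}+\|z\|_1.
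\]
Finally, $\|z\|_1^2\le2D$ and $\bar x_{i_0}^2\le\bar x_{i_0}\le D/\log(1+\beta)$. Square and sum over $j$.
\end{proof}

\section{Small edges, uniformly in the number of events}
We now reduce the error from $\eta$ to $\OO(\eta^2\log(1/\eta))$ by using a different book. Throughout this section the schedule is convex and $\eta\le1/3$, so that $\theta:=\eta/(1+\eta)\le1/4$. All one-event quantities are taken at tax $\lambda_*$. The letter $C$ denotes absolute constants. If $S=0$, then $\Phi=V(h)=0$, so assume $S>0$.

Let $n=\lceil S\rceil$. Add a dummy event $0$ with $S_0=n-S$ and $c_0=1-S_0$. The vector $\bS=(S_0,\dots,S_m)$ has entries in $[0,1)$ and sum $n$. Put
\[
  v_j=S_jc_j,\qquad \sigma^2=\sum_{j=0}^mv_j>0,\qquad
  q_0=S_0,\qquad q_j=1-\frac{c_j}{F_j(I_j)}\quad(j\ge1).
\]
The $q_j$ are independent and $\E q_j=S_j$. Since $c_j\le F_j\le1+\eta$,
\begin{equation}
  0\le q_j\le S_j+\theta c_j<1,\qquad \Var q_j\le\theta v_j.
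  \label{eq:q}
\end{equation}
The variance bound follows from $\E[q_j(S_j+\theta c_j-q_j)]\ge0$.

For $y\in[0,1]^{m+1}$, let $\bP_y$ and $\bE_y$ refer to a random set $B\subseteq\{0,\dots,m\}$ that contains each $j$ independently with probability $y_j$. Write $N=|B|$ and $N^{(j)}=|B\setminus\{j\}|$.

A weight $w(B)\ge0$ that vanishes for $N>n$ and has $\bE_{\bS}w\le1$ defines a book. For each $B$, spread the amount $w(B)\bP_{\bS}(B)$ over the tickets with leg set $B\setminus\{0\}$, in the proportions $\prod_{j\in B\setminus\{0\}}(s_{j\gamma_j}/S_j)$. Keep any remainder in cash. We claim that the wealth $W$ of this book satisfies
\begin{equation}
  W/Y\ge\bE_q\bigl[w(B)\,e^{-\lambda_*(n-N)}\bigr].
  \label{eq:ratio}
\end{equation}
For $j\ge1$ we have $s_{jI_j}/(S_j\pi_{jI_j}F_j(I_j))=e^{\lambda_*}q_j/S_j$ and $1/F_j(I_j)=(1-q_j)/c_j$. So a set $B$ with $\bP_{\bS}(B)>0$ contributes $w(B)\bP_q(B)e^{a(t)}$ to $W/Y$, where
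\[
  t=|B\setminus\{0\}|,\qquad a(t)=\sum_{r\le t}(\lambda_*-d_r)-b.
\]
All other sets have $\bP_q(B)=0$. The definition of $\lambda_*$ gives $d_r\le\lambda_*$ for $r\le n$, and $d_r\ge\lambda_*$ for $r>S$. Hence $a(t)\ge-\lambda_*(\lfloor S\rfloor-t)_+$ for $t\le n$. Also $\lfloor S\rfloor-t\le n-N$, because the dummy can lie in $B$ only if $\lfloor S\rfloor=n-1$. This proves \eqref{eq:ratio}.

Most of the capital will follow Sampford's design \cite{Sampford}. Put $H(y)=\bE_y(N-n)_+$ and
\[
  w_1(B)=\frac{\1_{\{N=n\}}}{H(\bS)}\sum_{j\in B}c_j,\qquad R_1=\bE_qw_1.
\]

\begin{proposition}[The Sampford book]
\label{prop:sampford}
We have $\bE_{\bS}w_1=1$, $\E R_1=1$, and $\E(R_1-1)^2\le14\theta^2$.
\end{proposition}

\begin{proof}
The function $H$ is multilinear, with $\partial_jH(y)=\bP_y(N^{(j)}\ge n)$. Since $N-n=\sum_j(\1_{\{j\in B\}}-S_j)$,
\begin{align*}
  H(y)&=\sum_j\Bigl(y_jc_j\,\bP_y(N^{(j)}\ge n-1)-(1-y_j)S_j\,\bP_y(N^{(j)}\ge n)\Bigr)\\
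  &=\sum_jy_jc_j\,\bP_y(N^{(j)}=n-1)+\sum_j(y_j-S_j)\,\partial_jH(y).
\end{align*}
The first sum in the last line is $H(\bS)\,\bE_yw_1$. Expand $H(y)=\sum_AH_A\prod_{j\in A}(y_j-S_j)$ over subsets $A$ of $\{0,\dots,m\}$. Then
\[
  \bE_yw_1=1-\frac1{H(\bS)}\sum_{|A|\ge2}(|A|-1)H_A\prod_{j\in A}(y_j-S_j).
\]
This gives the first two claims. Write $v_A=\prod_{j\in A}v_j$. At $y=q$ the products are orthogonal, and $(d-1)^2\theta^d\le\theta^2$ for integers $d\ge2$. So \eqref{eq:q} gives
\begin{equation}
  \E(R_1-1)^2\le\frac{\theta^2}{H(\bS)^2}\sum_{|A|\ge2}H_A^2v_A.
  \label{eq:varR}
\end{equation}

At $y=\1_B$, the expansion of $H$ is an orthogonal expansion of $(N-n)_+$ under $\bP_{\bS}$. The sum in \eqref{eq:varR} is therefore at most $\bE_{\bS}(N-n)^2=\sigma^2$. It is also at most
\[
  \sum_{j<\ell}\ \sum_{A\supseteq\{j,\ell\}}H_A^2v_A
  =\sum_{j<\ell}v_jv_\ell\,\bE_{\bS}\bigl[(\partial_j\partial_\ell H)(\1_B)^2\bigr]\le\frac{\sigma^4}2,
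\]
because the second differences of $t\mapsto(t-n)_+$ are $0$ or $1$. Next, $H(\bS)=\frac12\bE_{\bS}|N-n|$ and $\bE_{\bS}(N-n)^4\le3\sigma^4+\sigma^2$. By H\"older's inequality,
\[
  4H(\bS)^2\ge\frac{\sigma^6}{\bE_{\bS}(N-n)^4}\ge\frac{\sigma^4}{1+3\sigma^2}.
\]
Thus the right side of \eqref{eq:varR} is at most $4\theta^2(1+3\sigma^2)\min\{\sigma^{-2},\frac12\}\le14\theta^2$.
\end{proof}

Every ticket in the Sampford book may lose, so a reserve is needed. More than $n$ of the $S_j$ are positive, and hence $\bP_{\bS}(N=t)>0$ for $0\le t\le n$. Define
\[
  w_2(B)=\sum_{r=0}^n2^{-r-1}\frac{\1_{\{N=n-r\}}}{\bP_{\bS}(N=n-r)},\qquad
  R_2=\bE_q\bigl[w_2\,e^{-\lambda_*(n-N)}\bigr].
\]
We use two published facts about a sum of independent Bernoulli variables with mean $\mu$ and variance $\rho$. Each of its point probabilities is at most $\min\{1,1/(2\sqrt\rho)\}$ \cite{BCV}. One of $\lfloor\mu\rfloor$ and $\lceil\mu\rceil$ is a mode \cite{Darroch}. By Chebyshev's inequality, a mode has probability at least $C^{-1}(1+\rho)^{-1/2}$.

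\begin{proposition}[The reserve book]
\label{prop:reserve}
For all $t\ge0$, $\PP(R_2<e^{-t})\le Ce^{-t/C}$.
\end{proposition}

\begin{proof}
Put $\mu=\sum_jq_j$, $\rho=\sum_jq_j(1-q_j)$, $u=|\mu-n|$, and $D=\min\{u,u^2/\rho\}$. If $\rho=0$, then $u=n$ and we set $D=u$. We first show that, for every value of $q$, some $r\in\{0,\dots,n\}$ satisfies
\begin{equation}
  e^{-r}\,\bP_q(N=n-r)\ge C^{-1}(1+\rho+u)^{-1/2}e^{-2D}.
  \label{eq:local}
\end{equation}
If $u>\rho$ and $\mu<n$, take $n-r$ to be a mode in $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$. Then $r\le u+1=D+1$, and \eqref{eq:local} follows.

In the other cases we take $r=0$. We begin by constructing $y\in[0,1)^{m+1}$ that has sum $n$, vanishes where $q$ does, and satisfies
\begin{equation}
  \sum_{j:\,q_j>0}\frac{(y_j-q_j)^2}{q_j(1-q_j)}\le2D.
  \label{eq:chi}
\end{equation}
If $u\le\rho$, let $y_j=q_j+(n-\mu)q_j(1-q_j)/\rho$. The sum in \eqref{eq:chi} is then $u^2/\rho=D$. If $u>\rho$ and $\mu>n$, put $u_+=\sum_j(q_j-S_j)_+\ge u$ and let $y_j=q_j-(u/u_+)(q_j-S_j)_+$. Here
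\[
  (q_j-S_j)_+\le2q_j(1-q_j).
\]
This is clear for $q_j\le\frac12$. For $q_j>\frac12$ it follows from $q_j-S_j\le\theta c_j\le(1-\theta)c_j\le1-q_j$. The sum in \eqref{eq:chi} is thus at most $2u^2/u_+\le2u=2D$.

The existence of $y$ shows that more than $n$ of the $q_j$ are positive. So for some real $\alpha$, the tilted probabilities $q_j'=q_je^\alpha/(1-q_j+q_je^\alpha)$ have sum $n$, and
\[
  \bP_q(N=n)=\bP_{q'}(N=n)\,e^{-\alpha n}\prod_j(1-q_j+q_je^\alpha).
\]
For $q_j>0$, Jensen's inequality and the bound of relative entropy by $\chi^2$ divergence give
\[
  \log(1-q_j+q_je^\alpha)\ge\alpha y_j-\mathrm{KL}(y_j\|q_j)
  \ge\alpha y_j-\frac{(y_j-q_j)^2}{q_j(1-q_j)}.
\]
Hence $\bP_q(N=n)\ge e^{-2D}\bP_{q'}(N=n)$. The differences $q_j'-q_j$ share one sign, so $\sum_j|q_j'-q_j|=u$ and $\sum_jq_j'(1-q_j')\le\rho+u$. Under $\bP_{q'}$, the integer mean $n$ is a mode. This proves \eqref{eq:local}.

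Since $2e^{\lambda_*}\le8/3<e$ and $\bP_{\bS}(N=n-r)\le C(1+\sigma^2)^{-1/2}$, we deduce
\begin{equation}
  -\log R_2\le C+2D+\frac12\log\frac{1+\rho+u}{1+\sigma^2}.
  \label{eq:R2}
\end{equation}
By \eqref{eq:q}, $\frac34\sigma^2\le\E\rho\le\sigma^2$ and $\E u\le\sigma$. The fraction in \eqref{eq:R2} thus has mean at most $2$. By Markov's inequality, its logarithm exceeds $t$ with probability at most $2e^{-t}$.

It remains to bound the tail of $D$. The inequalities of Bernstein and Chernoff give
\[
  \PP(u>a)\le2\exp\bigl(-\tfrac38\min\{a,a^2/\sigma^2\}\bigr),\qquad
  \PP\bigl(\rho<\tfrac38\sigma^2\bigr)\le e^{-3\sigma^2/32}.
\]
For $t\ge\sigma^2$, we get $\PP(D>t)\le\PP(u>t)\le2e^{-3t/8}$. For $t<\sigma^2$, the event $D>t$ forces $\rho<\frac38\sigma^2$ or $u>\sigma\sqrt{3t/8}$. Its probability is then at most $e^{-3t/32}+2e^{-9t/64}$. The proposition now follows from \eqref{eq:R2}.
\end{proof}

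\begin{theorem}[Uniform low-edge error]
\label{thm:quad}
There is an absolute constant $C$ such that, for any number of independent events satisfying \eqref{eq:standing} with $\eta\le1/3$ and any convex schedule,
\[
  0\le\Phi-V(h)\le C\eta^2\log(1/\eta).
\]
When $S>0$, the book with weight $(1-\theta^2)w_1+\theta^2w_2$ has growth within this distance of $\Phi$.
\end{theorem}

\begin{proof}
By \eqref{eq:ratio}, the wealth $W$ of this book satisfies $W/Y\ge(1-\theta^2)R_1+\theta^2R_2$. Let $\mathcal B=\{R_1<\frac12\}$ and $L=(-\log R_2)_+$. Proposition~\ref{prop:sampford} gives $\PP(\mathcal B)\le56\theta^2$. The quantity $(1-R_1)+(1-R_1)^2$ is at least $-\log R_1$ outside $\mathcal B$, and it is nonnegative on $\mathcal B$. Therefore
\[
  -\log(W/Y)\le2\theta^2+(1-R_1)+(1-R_1)^2+\1_{\mathcal B}\bigl(2\log(1/\theta)+L\bigr).
\]
Take expectations and use Propositions~\ref{prop:sampford} and~\ref{prop:reserve}. For any $t\ge0$,
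\[
  \Phi-\E\log W\le16\theta^2+56\theta^2\bigl(2\log(1/\theta)+t\bigr)+\int_t^\infty Ce^{-s/C}\,ds.
\]
Now choose $t=2C\log(1/\theta)$, and note that $\frac34\eta\le\theta\le\eta$.
\end{proof}

Theorems~\ref{thm:tax} and~\ref{thm:quad} together prove \eqref{eq:intro}.

\begin{remark}[Singles]
Under the cap $k=1$, the Sampford book stakes $s_{ji}(\lambda_*)$ on each single and keeps the rest in cash. If the isolated Kelly stakes sum to at most one, then $\lambda_*=0$, and forbidding parlays costs $\OO(\eta^2\log(1/\eta))$ however many events there are. Otherwise one raises all prices by a common factor until the isolated stakes sum to one.
\end{remark}

\section{How much does a leg cap cost?}
Since $V_m=\int_0^\infty S$, the preceding results give
\[
  V_m-V_k=\int_0^\infty\bigl(S(\lambda)-k\bigr)_+\,d\lambda
\]
up to the nonnegative error in \eqref{eq:intro}. The integral vanishes once $k$ reaches the total isolated stake $S(0)$. We now compute the remaining loss when $m$ is fixed and the edges tend to zero.

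Fix $1\le k<m$, the outcome sets, and nonempty active sets $A_j$. All quantities are taken at tax $0$. Let the probabilities and prices depend on $\eps\downarrow0$, and suppose that for a constant $\beta>0$,
\begin{equation}
  p_{ji}\ge\beta,\qquad
  \beta\eps\le s_{ji}\le\eps/\beta\quad(i\in A_j),\qquad
  \frac{p_{ji}}{c_j\pi_{ji}}\le1-\beta\eps\quad(i\notin A_j).
  \label{eq:low}
\end{equation}
Implied constants in this section may depend on $m$ and $\beta$.

For $i\in A_j$, let $Z_{ji}=\1_{\{I_j=i\}}/\pi_{ji}-1$ be the excess return. Put
\[
  u_j=F_j(I_j)-1=\sum_{i\in A_j}s_{ji}Z_{ji},\qquad
  u_T=\prod_{j\in T}u_j,\qquad
  W^*=\prod_j(1+u_j),\qquad
  \chi_j=\E u_j.
\]
Let $\HH_T$ be the span of the products $\prod_{j\in T}Z_{ji_j}$. By \eqref{eq:kkt}, $d\QQ=d\PP/W^*$ is a product probability measure under which each $Z_{ji}$ has mean zero. The spaces $\HH_T$ are therefore orthogonal in $L^2(\QQ)$; this is a Hoeffding decomposition. Their sum consists of all functions that do not distinguish between inactive outcomes of the same event. Also $\chi_j=\E_\QQ u_j^2$, which has exact order $\eps^2$. We write $e_r$ for the elementary symmetric polynomial of degree $r$.

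\begin{theorem}[Whitrow asymptotics for every cap]
\label{thm:whitrow}
Fix $1\le k<m$ and assume \eqref{eq:low}. Then
\[
  V_m-V_k=\tfrac12\,e_{k+1}(\chi_1,\dots,\chi_m)+\OO(\eps^{2k+3}).
\]
For small $\eps$, the optimal book under the cap $k$ is unique, and it uses exactly those offered tickets whose legs are all active. Its wealth is $1+\sum_{1\le|T|\le k}W_T$, where $W_T\in\HH_T$ and
\begin{equation}
  W_T=\Bigl(1-e_{k+1-|T|}(\chi_j:j\notin T)\Bigr)u_T+\OO(\eps^{2k+3-|T|}).
  \label{eq:shrink}
\end{equation}
\end{theorem}

\begin{proof}
All atoms of $\PP$ and $\QQ$, and all active prices, are bounded above and away from zero. Hence the supremum norm, the $L^2$ norms, and the norm of the coefficients in the product basis are uniformly equivalent.

Let $\mathcal L=\bigoplus_{1\le|T|\le k}\HH_T$. Each element of $1+\mathcal L$ is the wealth of a unique signed book of total stake one on the offered tickets with active legs. Let $W$ maximize $\E\log W$ over the positive elements of $1+\mathcal L$. These form a bounded set because $\E_\QQ W=1$, so $W$ exists and is unique. We analyze $W$, and then check that it solves the constrained problem.

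Since $\E[W/W^*]=1$, the loss is
\begin{equation}
  \E\log(W^*/W)=\E\bigl[W/W^*-1-\log(W/W^*)\bigr].
  \label{eq:loss}
\end{equation}
The same identity holds for the competitor $\sum_{|T|\le k}u_T=W^*+\OO(\eps^{k+1})$. So the loss is $\OO(\eps^{2k+2})$, and $g:=W^*/W-1=\OO(\eps^{k+1})$.

Stationarity gives $\E[f/W]=0$ for $f\in\mathcal L$. Taking $f=W-1$ gives $\E[1/W]=1$. Together these say that $g$ is $\QQ$-orthogonal to $\mathcal L$ and to the constants. Hence $g=\sum_{|B|>k}g_B$ with $g_B\in\HH_B$. Projecting $W^*-W=gW=g+\OO(\eps^{k+2})$ onto $\HH_B$ yields
\begin{equation}
  g_B=u_B+\OO(\eps^{k+2})\qquad(|B|>k).
  \label{eq:gB}
\end{equation}
By \eqref{eq:loss} and \eqref{eq:gB}, the loss is
\[
  \tfrac12\E_\QQ g^2+\OO(\eps^{2k+3})=\tfrac12e_{k+1}(\chi_1,\dots,\chi_m)+\OO(\eps^{2k+3}).
\]

Now let $1\le|T|\le k$, and let $\Pi_T$ be the orthogonal projection onto $\HH_T$. From $W^*-W=gW^*-g^2W$,
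\[
  u_T-W_T=\sum_{|B|>k}\Pi_T(g_BW^*)+\OO(\eps^{2k+2}).
\]
On $\HH_B$, the map $f\mapsto\Pi_T(fW^*)$ is a tensor product of one-event maps:
\begin{itemize}
\item for $j\in B\cap T$, the identity plus $\OO(\eps)$;
\item for $j\in B\setminus T$, the functional $f\mapsto\E_\QQ[fu_j]$, which has norm $\OO(\eps)$ and sends $u_j$ to $\chi_j$;
\item for $j\in T\setminus B$, the map $1\mapsto u_j$, which has norm $\OO(\eps)$;
\item for all other $j$, the map $1\mapsto1$.
\end{itemize}
Its norm is thus $\OO(\eps^{|B\triangle T|})$. We have $|B\triangle T|\ge k+1-|T|$, with equality only if $B\supseteq T$ and $|B|=k+1$. By \eqref{eq:gB}, each such $B$ contributes $u_T\prod_{j\in B\setminus T}\chi_j+\OO(\eps^{2k+3-|T|})$. Every other $B$ contributes $\OO(\eps^{2k+3-|T|})$. This proves \eqref{eq:shrink}.

To recover the stakes, write each $Z_{ji}$ as the payoff of a single minus one, and expand. By \eqref{eq:low} and \eqref{eq:shrink}, the stake on an offered ticket with active legs is $(1+\OO(\eps))\prod_{j\in T(\gamma)}s_{j\gamma_j}>0$. So $W$ is the wealth of a genuine book. These tickets have $\E[X_\gamma/W]=1$. An offered ticket with an inactive leg has
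\[
  \E[X_\gamma/W]=\E[(1+g)X_\gamma/W^*]\le\bigl(1+\OO(\eps^{k+1})\bigr)(1-\beta\eps)<1.
\]
Thus the KKT conditions hold, and no optimal book uses an inactive leg. Uniqueness follows from the uniqueness of $W$ and of its signed book.
\end{proof}

\begin{remark}
For $k=1$, \eqref{eq:shrink} multiplies the isolated stakes on event $j$ by $1-\sum_{\ell\ne j}\chi_\ell$, up to $\OO(\eps^4)$. This is the shrinkage law of \cite[Theorem~4.2]{LongParlay}. Under \eqref{eq:low}, the quartic bound of \cite[Proposition~5.1]{LongParlay} acquires the leading term $\frac12\sum_{j<\ell}\chi_j\chi_\ell$.
\end{remark}

\section{Binary checks and sharpness}
Take $m$ identical binary events under a leg cap. A win has probability $p$ and price $\pi<p$. A loss has price $1$, so it is never better to bet on a loss than to omit the leg. The edge is $\eta=p/\pi-1$. By concavity, some optimal book is symmetric in the events. The isolated stake equals $t\in(0,S_1(0)]$ at the tax
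\[
  f(t)=\log\frac{p-t}{(1-t)\pi},
\]
and therefore
\begin{equation}
  \Phi=m\int_0^{\min\{k/m,\,S_1(0)\}}f(t)\,dt.
  \label{eq:Phi-binary}
\end{equation}

\begin{proposition}[Two extremal families]
\label{prop:examples}
\textup{(a)} Fix $p$, $\pi$, and a rational $\kappa\in(0,S_1(0))$. Put $\zeta=\kappa(1-p)/(p-\kappa)$. As $m\to\infty$ with $k=\kappa m$ an integer,
\[
  \Phi-V_k\longrightarrow\tfrac12\bigl(\zeta-\log(1+\zeta)\bigr).
\]
\textup{(b)} For $m=2$, $k=1$, $p=1-\delta$, $\pi=1-2\delta$, and all sufficiently small $\delta>0$,
\[
  \Phi-V_1\ge\tfrac15\,\delta^2\log(1/\delta).
\]
\end{proposition}

\begin{proof}
(a) Let $\nu$ be the number of wins. A unit spread evenly over the $t$-leg tickets pays $\omega_t=\prod_{i=0}^{t-1}\frac{\nu-i}{(m-i)\pi}$. The wealth of a symmetric book is a convex combination of $\omega_0,\dots,\omega_k$.

The event $\mathcal E=\{|\nu-mp|\le m^{3/5}\}$ fails with probability at most $2\exp(-2m^{1/5})$. On $\mathcal E$, every factor with $i<k$ is at least $e^{f(\kappa)}-o(1)>1$, so $\omega_k$ is the largest payoff. Every book has $\log W\le k\log(1/\pi)$. The book with cash $1/m$ and the rest spread over the $k$-leg tickets also has $\log W\ge-\log m$. Hence
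\[
  V_k=\E[\1_{\mathcal E}\,\psi(\nu)]+o(1),\qquad
  \psi(y)=\sum_{i=0}^{k-1}\log\frac{y-i}{(m-i)\pi}.
\]
For $|y-mp|\le m^{3/5}$ we have $\psi'''(y)=\OO(m^{-2})$. Taylor's theorem gives
\[
  V_k=\psi(mp)+\tfrac12mp(1-p)\psi''(mp)+o(1).
\]
Here $m\psi''(mp)\to-\int_0^\kappa(p-t)^{-2}\,dt=-\kappa/(p(p-\kappa))$, so the second term tends to $-\zeta/2$. By the trapezoidal rule and \eqref{eq:Phi-binary},
\[
  \psi(mp)=\sum_{i=0}^{k-1}f(i/m)=\Phi+\tfrac12\bigl(f(0)-f(\kappa)\bigr)+o(1)
  =\Phi+\tfrac12\log(1+\zeta)+o(1).
\]

(b) Here $c_1(0)=c_2(0)=\frac12$, so $\lambda_*=0$. Take a symmetric optimal book with cash $x_0$, and put $R=W/Y$. By \eqref{eq:dual}, $\Phi-V_1\ge\E[R-1-\log R]$, and the integrand is nonnegative.

Both events lose with probability $\delta^2$, and then $R=4x_0$. If $x_0\le\delta^{1/4}$, this state contributes at least $\delta^2\bigl(\frac14\log(1/\delta)-1-\log4\bigr)$. Exactly one event loses with probability at least $\delta$, and then $R=1+x_0+\OO(\delta)$. If $x_0>\delta^{1/4}$, these states contribute at least a constant multiple of $\delta^{3/2}$. Either bound suffices.
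\end{proof}

\begin{corollary}[Exact order of the worst-case error]
\label{cor:sharp}
Let $\Delta(\eta)$ be the supremum of $\Phi-V(h)$ over all finite families of independent events satisfying \eqref{eq:standing} and all convex schedules. With absolute constants,
\[
  \Delta(\eta)\asymp\min\{\eta,\ \eta^2\log(e+1/\eta)\}\qquad(\eta>0).
\]
Moreover, $\frac12(\eta-\log(1+\eta))\le\Delta(\eta)\le\eta$. Both statements remain true if only leg caps are allowed.
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:tax} and~\ref{thm:quad}. In Proposition~\ref{prop:examples}(a), take $\pi=p/(1+\eta)$ and let $\kappa\uparrow S_1(0)$, so that $\zeta\to\eta$. This gives the explicit lower bound, which has order $\eta$ when $\eta$ is bounded away from zero. For small $\eta$, use part (b) with $\delta=\eta/(1+2\eta)$.
\end{proof}

\begin{remark}[Many even-money bets]
Let $\pi=\frac12$ and $p=(1+\eps)/2$, with $\eps\le1/3$ and $m\eps\ge1$. Then $\eta=S_1(0)=\eps$ and $f(t)=(\eps-t)(1+\OO(\eps))$. Also $\Phi$ is at least a constant multiple of $\eps$. By \eqref{eq:Phi-binary} and Theorem~\ref{thm:quad}, uniformly in $m$ and $k$,
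\[
  \frac{V_k}{V_m}=(2r-r^2)\bigl(1+\OO(\eps\log(1/\eps))\bigr),\qquad r=\min\Bigl\{1,\frac{k}{m\eps}\Bigr\}.
\]
For small $\eps$, a cap of $m\eps/2$ legs thus keeps about three quarters of the growth. Singles keep a vanishing share as $m\eps\to\infty$.
\end{remark}

\begin{remark}[Comparison with Thorp]
Take even-money bets with small edges $\eps_1,\dots,\eps_m$ satisfying \eqref{eq:low}, and let $k=m-1$. In the proof of Theorem~\ref{thm:whitrow} we then have $g=g_0\prod_jZ_j$ with $Z_j=\pm1$, so $W=W^*(1-g)/(1-g_0^2)$. The top coefficient of $W$ must vanish, which forces $g_0=\prod_j\eps_j$. Hence
\[
  W_T=\frac{1-\prod_{j\notin T}\eps_j^2}{1-\prod_j\eps_j^2}\;u_T.
\]
This agrees with \eqref{eq:shrink}, since $\chi_j=\eps_j^2$. For $m=2$ it is Thorp's two-bet formula \cite{Thorp}.
\end{remark}

\section{Conclusion}
For independent events with an overround, the one-event Kelly solutions still govern the parlay problem under a leg cap or a convex surcharge, provided they are computed at a common shadow tax. They give the growth rate, and the optimal wealth in the sense of \eqref{eq:wealth}, up to an error bounded in terms of the largest edge alone. The worst-case error in growth has order $\eta^2\log(1/\eta)$ for small edges and order $\eta$ for large ones.

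The total isolated stake measures how many legs a bettor needs. A cap below it costs the area between $S(\lambda)$ and the cap, up to that error. For a fixed set of nondegenerate low-edge events, each further leg reduces the loss by two more powers of the edge, until the full menu is reached.

\end{document}
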